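# Breaking of PT symmetry in a product of two shifted random matrices: threshold and eigenvector overlaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pseudohermitian matrix $X=(2-\epsilon+G_1)(2-\epsilon+G_2)$, where $G_1,G_2$ are independent $N\times N$ GUE matrices. Its planar solution has an exceptional point at $\epsilon=0$, and both factors become indefinite in the Tracy–Widom window $\epsilon\sim N^{-2/3}$. We prove that the spectrum nevertheless stays real in this window with probability tending to one. The symmetry breaks on the larger scale $\epsilon\sim N^{-3/5}$, where the exceptional points converge to a Poisson process and the first of them obeys a Weibull law of shape $5/2$. We find the joint limit law of the resulting complex eigenvalues and their Petermann factors. These results persist when $G_1$ is a Wigner matrix with subexponential entries. For two GUE factors in the Tracy–Widom window, the lowest eigenvalues converge to two independent Airy processes. Their matrix of overlaps, divided by $N^{1/3}$, converges in law to an explicit Laplacian on the bipartite graph joining the two processes.

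## 1 Introduction

A non-Hermitian Hamiltonian with PT symmetry can have an entirely real spectrum [2]. As a parameter is varied, two real eigenvalues may meet at an exceptional point and continue as a complex conjugate pair. Their eigenvectors coalesce at the same moment, so the transition is closely tied to non-orthogonality.

Non-orthogonality is measured by the overlaps of Chalker and Mehlig [3]. If $\Pi_k=|R_k\rangle\langle L_k|$ is the spectral projection of a simple eigenvalue, then
$$O_{kl}=\langle L_k|L_l\rangle\langle R_l|R_k\rangle=\operatorname{Tr}\Pi_k\Pi_l^\dagger .$$
The diagonal entry $O_{kk}$ is the Petermann factor. Its distribution is known for the complex Ginibre ensemble [4, 5]. Nowak and Tarnowski [1] developed a planar diagrammatic calculus for the mean off-diagonal overlap in unitarily invariant ensembles; see [6] for a recent alternative approach.

One of the examples in [1] is the product $(2+G_1)(2+G_2)$ of two shifted GUE matrices, proposed as a toy model of PT symmetry. The spectra of both factors just touch zero. The authors identify the origin as an exceptional point and observe a power law in the eigenvector correlations near it. We ask what happens there when $N$ is large but finite. Where does the symmetry actually break, and what do the eigenvectors look like?

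We consider
$$X=AB,\qquad A=2-\epsilon_1+G_1,\qquad B=2-\epsilon_2+G_2 .$$
Throughout, $G_2$ is a GUE matrix with limiting spectrum $[-2,2]$. The Hermitian matrix $G_1$ is independent of $G_2$ and *admissible*, meaning that it satisfies the rigidity and gap conditions of Section 2.1. Examples are the GUE, Wigner matrices with subexponential entries, and the deterministic matrix of semicircle quantiles. The characteristic polynomial of $X$ is real. Let $\mathcal N(\epsilon_1,\epsilon_2)$ be the number of eigenvalues in the open upper half-plane, and put
$$\kappa=\frac{8}{15\pi^{3/2}} .$$

**Theorem 1.** *Let $G_1$ be admissible and let $N\to\infty$.*

*(a) Let $\epsilon_m=s_mN^{-3/5}$ with $s_1,s_2>0$ fixed. The triples $(-N^{3/5}\operatorname{Re}z_k,\ N^{4/5}\operatorname{Im}z_k,\ N^{-3/5}O_{kk})$, taken over all eigenvalues with $\operatorname{Im}z_k>0$, converge in law as a finite point configuration to*
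$$\Big(x,\ \sqrt{x\gamma(1-u^2)},\ \frac1{4x(1-u^2)}\Big).$$
*Here $x$ runs over a Poisson process on $(0,\min(s_1,s_2))$ of intensity $2\pi^{-3/2}\sqrt{x(s_1-x)(s_2-x)}$. Each point carries independent marks $\gamma\sim\mathrm{Gamma}(3/2)$ and $u\sim\mathrm{Uniform}(-1,1)$.*

*(b) Let $\epsilon^{(k)}=\inf\{\epsilon:\mathcal N(\epsilon,\epsilon)\ge k\}$. The sequence $N^{3/5}\epsilon^{(k)}$ converges in finite-dimensional distributions to the Poisson process on $(0,\infty)$ with mean $\kappa s^{5/2}$ on $(0,s]$. In particular, for $s>0$,*
$$\mathbb P\big(X\text{ has real spectrum for all }\epsilon_1=\epsilon_2\le sN^{-3/5}\big)\to e^{-\kappa s^{5/2}} .$$
*For fixed $k$, with probability tending to one, $X$ has a Jordan block of size two at $\epsilon^{(k)}$.*

*(c) If $N^{3/5}\epsilon\to\infty$ and $\epsilon\le N^{-1/2-\delta}$ for some fixed $\delta>0$, then $\mathcal N(\epsilon,\epsilon)/(N^{3/2}\epsilon^{5/2})\to\kappa$ in probability.*

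The second result describes the model of [1] itself. Take two independent Airy point processes, reflected so that each has a smallest point, and merge them into $x_1<x_2<\cdots$. Let $\xi_{kl}=\xi_{lk}$ be independent standard exponential variables, independent of the points. For $k\ne l$ set
$$\mathcal L_{kl}=\begin{cases}-\dfrac{\xi_{kl}}{(x_k-x_l)^2}&\text{if }x_k,x_l\text{ come from different processes},\\[2mm] 0&\text{otherwise},\end{cases}\qquad \mathcal L_{kk}=-\sum_{l\ne k}\mathcal L_{kl}.$$

**Theorem 2.** *Let $G_1$ also be a GUE matrix, and let $\epsilon_1=\epsilon_2=sN^{-2/3}$ with $s\in\mathbb R$ fixed. With probability tending to one the eigenvalues of $X$ are real. Order them as $z_1\le z_2\le\cdots$. Then, jointly in finite-dimensional distributions,*
$$N^{2/3}z_k\Rightarrow x_k-s,\qquad N^{-1/3}O_{kl}\Rightarrow\mathcal L_{kl}.$$
*In particular, at $s=0$ we have $\mathbb P(N^{2/3}z_1>-x)\to F_2(x)^2$, where $F_2$ is the Tracy–Widom distribution function.*

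Thus the lowest eigenvalue does not obey the Tracy–Widom law, although the limiting density vanishes as a square root.

The exponent $3/5$ has a simple origin. Each factor has about $N\epsilon^{3/2}$ negative eigenvalues, with spacing about $1/(N\sqrt\epsilon)$. We show that a complex pair needs one negative eigenvalue from each factor, the two lying within about $\sqrt{\epsilon/N}$ of each other. The number of such coincidences is of order $N^{3/2}\epsilon^{5/2}$.

Several ingredients have a history. Spectra of pseudohermitian ensembles with a fixed indefinite metric were studied in [7, 8], and random matrix estimates of PT-breaking scales in other models appear in [9]. That only levels of opposite type can leave the real axis is Krein's principle; see [10]. The closest rigorous work we know is by Fan, Stone, Yang and Yin [11]. They obtain independent copies of the GUE edge statistics for Wigner blocks with weak Hermitian coupling, and the eigenvalue part of Theorem 2 is a counterpart of their result. In our problem the coupling depends on the spectral parameter and becomes anti-Hermitian on the negative axis. We count rare coincidences by factorial moments, as is done for the smallest gaps in [12].

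The paper proceeds as follows. Section 2 collects the assumptions and two general lemmas. Section 3 reduces the spectrum near the origin to quadratic equations. Section 4 proves Theorem 1. Section 5 proves Theorem 2 and compares it with the planar result of [1]. Section 6 is a summary, and Appendix A contains the GUE estimates.

## 2 Pseudohermitian random matrices

### 2.1 Assumptions and scales

Let $a_i$ and $b_j$ be the increasingly ordered eigenvalues of $2+G_1$ and $2+G_2$, with orthonormal eigenvectors $u_i$ and $v_j$. We give the $v_j$ independent uniform phases. Then $U_{ij}=u_i^\dagger v_j$ is a Haar unitary matrix, independent of $G_1$ and of the $b_j$. We call
$$\alpha_i=a_i-\epsilon_1,\qquad\beta_j=b_j-\epsilon_2$$
the *levels* of the first and second kind. The shifted semicircle density $\rho(x)=\frac1{2\pi}\sqrt{x(4-x)}$ on $[0,4]$ satisfies $\int\rho(x)x^{-1}dx=1$.

We call $G_1$ admissible if the following two conditions hold.

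**(R)** There is a sequence $\varphi=N^{o(1)}$ such that, with probability tending to one,
$$-\varphi N^{-2/3}\le a_1,\qquad a_N\le5,\qquad\sup_x\Big|\#\{i:a_i\le x\}-N\int_{-\infty}^x\rho\,\Big|\le\varphi .$$

**(S)** For every $\delta>0$ there is $c>0$ such that $\mathbb P(a_{i+1}-a_i\le N^{-2/3-\delta}i^{-1/3})\le N^{-c}$ for all $i\le N/2$ and all large $N$.

Consider real symmetric or complex Hermitian Wigner matrices whose entries have mean zero, variance $1/N$ and, after multiplication by $\sqrt N$, uniformly subexponential tails. In the complex case we take the real and imaginary parts of off-diagonal entries independent and of equal variance. For these matrices (R) is the rigidity theorem [13, Theorem 2.2], whose failure probability is smaller than any power of $N$. Condition (S) is a weak form of the level repulsion estimate [14, Proposition 5.7]. We choose one $\varphi\ge\log N$ for which (R) holds for both $(a_i)$ and $(b_j)$.

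Fix a small $\delta>0$ and $L\ge30$. We work on a scale $r$ with $N^{-2/3+\delta}\le r\le N^{-1/2-\delta}$, and define
$$n=Nr^{3/2},\qquad\Delta=\frac rn,\qquad w=\sqrt{\frac rN},\qquad\theta=\frac w\Delta=r\sqrt N,\qquad\ell=\varphi^7w. \tag{1}$$
Here $n$ is the order of the number of levels of size $r$, $\Delta$ is their spacing, and $w$ will be their coupling. Note that $n\ge N^\delta$, $\theta\le N^{-\delta}$, $r^{3/2}=\theta w$ and $\varphi\ell\ll\Delta\ll r$.

Constants $C,c$ may depend on $\delta$ and $L$. For matrices, $O(\cdot)$ and $o(\cdot)$ refer to the operator norm, and $\operatorname{tr}$ is the normalized trace. Since
$$\mathbb P(N|U_{ij}|^2>t)=(1-t/N)_+^{N-1}\le e^{-t/2}, \tag{2}$$
we have $\max_{ij}|U_{ij}|\le\varphi N^{-1/2}$ with probability tending to one.

### 2.2 Location of the complex eigenvalues

The following is an elementary bound of the kind known for indefinite problems [15].

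**Lemma 1.** *Let $A,B$ be Hermitian with $-\eta\le A,B\le6$, where $0<\eta\le6$. Every eigenvalue $z\notin[0,\infty)$ of $AB$ satisfies $|z|\le12\eta$.*

*Proof.* Let $ABx=zx$ with $\|x\|=1$, and put $y=Bx$. Then $Ay=zx$, $BAy=zy$ and $y^\dagger Ay=z\,x^\dagger Bx$. Both quadratic forms are real, so at least one is non-positive. Exchanging $A$ and $B$ if necessary, assume $x^\dagger Bx\le0$.

The inequality $B^2\le(6-\eta)B+6\eta$ gives $\|y\|^2\le6\eta$. Also $|y^\dagger Ay|\le|z|\eta$. The same inequality for $A$ now gives $|z|^2=\|Ay\|^2\le6\eta|z|+36\eta^2$, which implies the claim. ∎

### 2.3 Random compressions

The next estimate is standard.

**Lemma 2.** *Let $M$ be Hermitian on $\mathbb C^m$. Let $P$ be a random orthogonal projection of rank at most $k$ with unitarily invariant law. With probability at least $1-Ce^{-k}$,*
$$\|P(M-\operatorname{tr}M)P\|\le C\Big(\sqrt{\tfrac km\operatorname{tr}M^2}+\tfrac km\|M\|\Big),$$
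*with an absolute constant $C$. If $M\ge0$, this implies $\|PMP\|\le C(\operatorname{tr}M+\frac km\|M\|)$.*

*Proof.* The bound is trivial for $k>m/48$. Otherwise let $g$ be a standard complex Gaussian vector. Outside an event of probability $3e^{-6k}$ we have $\|g\|^2\ge m/2$ and, by Bernstein's inequality,
$$|g^\dagger(M-\operatorname{tr}M)g|\le C\big(\sqrt{km\operatorname{tr}M^2}+k\|M\|\big).$$
This bounds the quadratic form on one uniformly distributed unit vector.

Given its dimension, the range of $P$ is a Haar rotation of a fixed subspace. The unit sphere of that subspace has a $1/4$-net of at most $9^{2k}\le e^{5k}$ points. The norm is at most twice the maximum of the form over the rotated net, and a union bound finishes the proof. The last assertion follows from $\operatorname{tr}M^2\le\|M\|\operatorname{tr}M$. ∎

## 3 Spectrum near the exceptional point

In this section we condition on eigenvalues $(a_i),(b_j)$ satisfying the bounds in (R). All statements hold on one event for $U$ of probability tending to one, *simultaneously* for
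$$|\epsilon_1|,|\epsilon_2|\le Lr,\qquad|z|\le2Lr .$$

### 3.1 Preliminaries

Put $E=Kr$, where the constant $K\ge4L$ is chosen below. A level is *low* if $a_i\le E$, respectively $b_j\le E$. All other levels exceed $3Lr$. Let $P$ and $Q$ project onto the low eigenvectors of $A$ and $B$. They have rank $O(n)$ and do not depend on $\epsilon_1,\epsilon_2$. Define
$$\hat A=\sum_{a_i>E}\frac{u_iu_i^\dagger}{\alpha_i},\qquad\hat B=\sum_{b_j>E}\frac{v_jv_j^\dagger}{\beta_j},\qquad Y=\hat A^{1/2}\hat B^{1/2}.$$
Summation by parts in (R) gives
$$0\le\hat B\le2/E,\qquad\operatorname{tr}\hat B=1+O(r^{1/2}),\qquad\operatorname{tr}\hat B^2=O(r^{-1/2}), \tag{3}$$
and likewise for $\hat A$.

**Lemma 3.** *There is an absolute constant $C_0$ with $\|Y\|^2\le C_0/E$. Moreover,*
$$P\hat BP=P+O(r^{1/2}),\quad\hat BP=O(r^{-1/4}),\quad\hat A^{1/2}\hat BP=O(r^{-1/4}),\quad P\hat B\hat AQ=O(1). \tag{4}$$
*The same bounds hold with $(\hat A,P)$ and $(\hat B,Q)$ exchanged.*

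*Proof.* First fix $\epsilon_1,\epsilon_2$. Let $P_t$ project onto the $u_i$ with $a_i\le t$. For $t\ge E$ its rank is at most $CNt^{3/2}$. We have $\hat A\le\sum_t4t^{-1}P_t$, where $t$ runs over $2E,4E,8E,\dots$ up to $10$. By Lemma 2 and (3),
$$\|Y\|^2\le\sum_t\frac4t\|P_t\hat BP_t\|\le C\sum_t\Big(\frac1t+\frac{\sqrt t}E\Big)\le\frac{C_0}E .$$
Lemma 2 with $M=\hat B$ and with $M=\hat B^2$ gives the first two bounds in (4).

Let $P'$ project onto the sum of the ranges of $(1-P)\hat BP$ and $(1-P)Q$. Its rank is $O(n)$. Applying to all $v_j$ a unitary map that is the identity on the range of $P$ preserves their law. Hence the law of $P'$ is unitarily invariant inside the range of $1-P$. Lemma 2 in that space gives $P'\hat AP'=P'+O(r^{1/2})$. Therefore $\|P\hat B\hat A\hat BP\|\le C\|\hat BP\|^2$, which is the third bound. Using also $\hat BQ=0$, we get
$$P\hat B\hat AQ=P\hat B(1-P)Q+O(r^{1/4})=-P\hat BPQ+O(r^{1/4})=O(1).$$

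Each application of Lemma 2 is made with $k\ge n$, so it fails with probability at most $Ce^{-N^\delta}$. The matrices involved are Lipschitz in $(\epsilon_1,\epsilon_2)$ with constants polynomial in $N$. A union bound over a grid of mesh $N^{-20}$ makes the estimates simultaneous. ∎

We now fix $K=4L\max(1,C_0)$, so that $|z|\|Y\|^2\le1/2$. The matrices $S(z)=(1-z\hat B\hat A)^{-1}$ and $S'(z)=(1-z\hat A\hat B)^{-1}=S(\bar z)^\dagger$ are then holomorphic. Regrouping the geometric series gives
$$\begin{aligned}S-1&=z\hat B^{1/2}(1-zY^\dagger Y)^{-1}\hat B^{1/2}\hat A\\&=z\hat B\hat A^{1/2}(1-zYY^\dagger)^{-1}\hat A^{1/2}\\&=z\hat B\hat A+z^2\hat B\hat A^{1/2}(1-zYY^\dagger)^{-1}Y\hat B^{1/2}\hat A .\end{aligned}$$
The first line, Lemma 3 and the identity $\hat B^{1/2}\hat A=Y^\dagger\hat A^{1/2}$ give
$$SQ=Q+O(r^{1/4}),\qquad S\hat BP=O(r^{-1/4}). \tag{5}$$
The second and third lines give, respectively,
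$$PS\hat BP=P+O(r^{1/2}),\qquad PSQ=PQ+O(r). \tag{6}$$
Exchanging the factors gives the corresponding bounds for $S'$.

### 3.2 Linearization

We replace the product by the $2N\times2N$ matrix
$$\mathcal H(z)=A\oplus B-J,\qquad J=\begin{pmatrix}0&z/\sqrt r\\\sqrt r&0\end{pmatrix}.$$
It satisfies $\det\mathcal H=\det(X-z)$ and $(\mathcal H^{-1})_{21}=\sqrt r\,(X-z)^{-1}$. Its kernel has the same dimension as that of $X-z$.

Put $\mathsf P=P\oplus Q$ and $\hat H=\hat A\oplus\hat B$. Then
$$(1-\hat HJ)^{-1}=\begin{pmatrix}S'&zS'\hat A/\sqrt r\\\sqrt r\,S\hat B&S\end{pmatrix},\qquad(1-J\hat H)^{-1}=\begin{pmatrix}S&z\hat BS'/\sqrt r\\\sqrt r\,\hat AS&S'\end{pmatrix}.$$
The compression of $\mathcal H$ to the range of $1-\mathsf P$ has the holomorphic inverse $\hat R=(1-\hat HJ)^{-1}\hat H$. The Schur complement on the low levels is
$$F(z)=\mathsf P\big[A\oplus B-J(1-\hat HJ)^{-1}\big]\mathsf P .$$
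The eigenvalues of $X$ in $|z|\le2Lr$ are therefore the zeros of $\det F$, counted with multiplicity.

Let $D$ be the diagonal matrix of low levels. By (6),
$$F(z)=D-z-V(z)+\mathcal E(z),\qquad V=\begin{pmatrix}0&zPQ/\sqrt r\\\sqrt r\,QP&0\end{pmatrix},\qquad\mathcal E=O(\theta w). \tag{7}$$
In the eigenbases of the two factors, every entry of $V$ is $O(\varphi w)$.

The block inversion formula reads
$$\mathcal H^{-1}=\hat R+(1-\hat HJ)^{-1}\mathsf PF^{-1}\mathsf P(1-J\hat H)^{-1}.$$
By (5), its analogue for $S'$ and their adjoints, the factors on either side of $F^{-1}$ equal $\mathsf P+O(r^{1/4})$. Hence
$$(X-z)^{-1}=r^{-1/2}\hat R_{21}+r^{-1/2}(F^{-1})_{21}+O\big(r^{-1/4}\|F^{-1}\|\big). \tag{8}$$
The first term is holomorphic and drops out of contour integrals.

### 3.3 Clusters of levels

Draw a closed disc of radius $\ell$ around each level. A *cluster* is a connected component of the union of these discs. It is *pure* if its levels are all of one kind, a *pair* if it has exactly one level of each kind, and *bad* otherwise.

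With a pair $(\alpha_i,\beta_j)$ we associate the polynomial
$$p(z)=(\alpha_i-z)(\beta_j-z)-z|U_{ij}|^2 .$$
We write $\zeta_\pm$ for its roots. Its discriminant is
$$\mathfrak d=(\alpha_i-\beta_j)^2+2(\alpha_i+\beta_j)|U_{ij}|^2+|U_{ij}|^4. \tag{9}$$

**Proposition 4.** *Every eigenvalue of $X$ with $|z|\le Lr$ lies in a cluster. A cluster meeting this disc has the following properties.*

*(i) It contains at most $C\varphi$ levels, and exactly as many eigenvalues as levels.*

*(ii) If it is pure, its eigenvalues are real.*

*(iii) If it is a pair with $|\mathfrak d|>4w^2/\varphi^2$, it has one eigenvalue within $w/\varphi$ of each of $\zeta_\pm$. These eigenvalues are real if $\mathfrak d>0$ and non-real if $\mathfrak d<0$.*

*Proof.* By (R), an interval $I$ contains at most $C(\varphi+|I|/\Delta)$ low levels. Since $\varphi\ell\ll\Delta\ll r$, the cluster has at most $C\varphi$ levels and lies in $|z|<2Lr$. Summing over dyadic distances, we also obtain for the low levels $d_k$
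$$\sum_{k:\,|d_k-z|\ge\ell}|d_k-z|^{-1}\le C\varphi/\ell .$$

Let "out" denote a set of low levels at distance at least $\ell$ from $z$, and let "in" denote the remaining $m$ low levels. Put $W=\mathcal E-V$ and $g=|D_{\rm out}-z|^{-1/2}$. We estimate the terms containing $V$ in the Hilbert–Schmidt norm and those containing $\mathcal E$ in the operator norm. This gives
$$\|gW_{\rm out,out}\,g\|\le C\varphi^{-5},\qquad\|gW_{\rm out,in}\|^2+\|W_{\rm in,out}\,g\|^2\le Cm\varphi^{-4}w. \tag{10}$$
If $z$ is at distance at least $\ell$ from every level, the first bound shows that $D-z+tW$ is invertible for $0\le t\le1$. This proves the opening assertion. It applies in particular on the boundary of a cluster, so the argument principle proves (i).

Now let $z$ lie in the cluster, and let "in" be its levels. By (10), $F_{\rm out,out}^{-1}=g\,O(1)\,g$. A second Schur complement gives the holomorphic $m\times m$ matrix
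$$f(z)=D_{\rm in}-z-V_{\rm in,in}+e(z),\qquad\|e(z)\|\le Cm\varphi^{-4}w. \tag{11}$$
The zeros of $\det f$ are the eigenvalues in the cluster, and $\dim\ker f(z)=\dim\ker(X-z)$.

Suppose the cluster is pure, so that $V_{\rm in,in}=0$. For real $z\neq0$ the matrix $\operatorname{diag}(1,z/r)\,\mathcal H(z)$ is Hermitian. Its Schur complement on the cluster is a non-zero real multiple of $f(z)$. Thus $e(z)$ is Hermitian on the real axis.

Let $f(z_0)q=0$ with $\|q\|=1$. By (11), $z_0$ is within $C\varphi^{-3}w$ of a level. The function $\chi(z)=q^\dagger e(z)q$ is real on the real axis. Cauchy's estimate gives $|\chi'|\le1/2$ within $\ell/2$ of that level. Since $z_0=q^\dagger D_{\rm in}q+\chi(z_0)$, we get $|\operatorname{Im}z_0|\le\frac12|\operatorname{Im}z_0|$. This proves (ii).

For a pair we have $f=f_0+e$, where
$$f_0=\begin{pmatrix}\alpha_i-z&-zU_{ij}/\sqrt r\\-\sqrt r\,\bar U_{ij}&\beta_j-z\end{pmatrix},\qquad\det f_0=p. \tag{12}$$
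By (9), the two roots lie within $C\varphi w$ of $\alpha_i$ and $\beta_j$ respectively. Consequently
$$|\det f-p|\le C\varphi^{-4}w\,\big(|z-\zeta_+|+|z-\zeta_-|+\varphi w\big).$$
The right side is at most $C|p|/\varphi$ when both distances are at least $w/\varphi$. If $|\mathfrak d|>4w^2/\varphi^2$, the discs of radius $w/\varphi$ about $\zeta_\pm$ are disjoint, and Rouché's theorem puts one eigenvalue in each. For $\mathfrak d>0$ each disc is invariant under conjugation, so its eigenvalue is real. For $\mathfrak d<0$ the discs miss the real axis. ∎

## 4 Breaking of the symmetry

### 4.1 Statistics of resonances

Let $r\ge N^{-3/5}$, so that $\mu:=n\theta=N^{3/2}r^{5/2}\ge1$. Take $\epsilon_m=s_mr$ with fixed real $s_m$, and $L\ge30(1+|s_1|+|s_2|)$. By Lemma 1, all non-real eigenvalues lie in $|z|\le Lr/2$.

Call a low $a_i$ *crowded* if another $a_{i'}$ lies within $4\ell$ of it. For $i\le Cn$ we have $4\ell\le N^{-2/3-\delta/2}i^{-1/3}$. By (S) and Markov's inequality, with probability tending to one at most $nN^{-c}$ levels are crowded, for some $c>0$. This is the only use of (S). For the GUE it also follows directly from (14) below, since the expected number of crowded levels is $O(n\ell/\Delta)$. We condition on a matrix $G_1$ satisfying this bound and the bounds in (R).

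Consider the pairs $(i,j)$ with $a_i$ not crowded, $|\alpha_i|\le Lr$ and $|\alpha_i-\beta_j|\le2\ell$. Assign to each the coordinates
$$(t,h,\xi)=\Big(\frac{\alpha_i}r,\ \frac{\beta_j-\alpha_i}w,\ N|U_{ij}|^2\Big).$$
On the event $\max\xi\le\varphi^2$, formula (9) gives, uniformly in the pair,
$$\mathfrak d/w^2=h^2+4\xi t+o(1). \tag{13}$$
Let $\Xi$ be the process of those points that lie in $\Omega=\{|t|\le L,\ \xi\ge0,\ |h|\le L(1+\sqrt\xi)\}$. On $\Omega$ define the finite measure
$$d\nu=\pi^{-2}\sqrt{(t+s_1)_+(t+s_2)_+}\;e^{-\xi}\,dt\,dh\,d\xi .$$

**Lemma 5.** *If $\mu=1$, then $\Xi$ converges in law to the Poisson process of intensity $\nu$. If $\mu\to\infty$, then $\Xi/\mu\to\nu$ weakly in probability.*

*Proof.* Let $R_k$ be the correlation functions of $(b_j)$. Appendix A shows that
$$R_k(y_1,\dots,y_k)\le\prod_mR_1(y_m),\qquad R_1(y)\le CN\big(|y|+N^{-2/3}\big)^{1/2}\quad(|y|\le1), \tag{14}$$
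and that, locally uniformly for distinct non-zero $t_m$,
$$\Delta^kR_k(rt_1,\dots,rt_k)\to\prod_m\pi^{-1}\sqrt{(t_m)_+}. \tag{15}$$

Let $\Phi$ be bounded and continuous on $\Omega^k$, and extend it by zero. Distinct points of $\Xi$ have distinct indices $j$, because the $a_i$ involved are not crowded. The columns of $U$ are exchangeable and independent of $(b_j)$. Summing over $k$-tuples of distinct points, we therefore find
$$\mu^{-k}\,\mathbb E\sum\Phi=n^{-k}\sum_{i_1,\dots,i_k}\int_{|h_m|\le2\ell/w}\Delta^kR_k(y_1,\dots,y_k)\;\mathbb E\,\Phi\Big(\big(\alpha_{i_m}/r,\,h_m,\,N|U_{i_mm}|^2\big)_{m\le k}\Big)\,d^kh ,$$
where $y_m=\alpha_{i_m}+\epsilon_2+wh_m$. By (2) and (14), the integrand is bounded by $C\exp(-c\max_mh_m^2)$.

By (R), the measure $n^{-1}\sum_i\delta_{\alpha_i/r}$ converges on $[-L,L]$ to $\pi^{-1}\sqrt{(t+s_1)_+}\,dt$. Removing the crowded levels does not change this limit. Hence the tuples in which two of the numbers $\alpha_{i_m}/r$ are within $\eta$ of each other, or one is within $\eta$ of $-s_2$, contribute $O(\eta)$ in the limit.

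For the other tuples (15) applies, and the entries $\sqrt NU_{i_mm}$ converge in law to independent standard complex Gaussians. Dominated convergence, followed by $\eta\to0$, gives
$$\mu^{-k}\,\mathbb E\sum\Phi\to\int\Phi\,d\nu^{\otimes k}.$$
For $\mu=1$ these limits are the factorial moments of the Poisson process, which determine its law. For $\mu\to\infty$ we use $k=1,2$ and Chebyshev's inequality. ∎

Bad clusters are negligible. Such a cluster contains three consecutive levels, not all of one kind, in an interval of length $4\ell$. Thus it contains either an $\alpha_i$ with two $\beta$'s within $4\ell$, or a crowded $\alpha_i$ with one $\beta$ within $4\ell$. By (14), the expected number of these configurations among low levels is at most
$$Cn(\ell/\Delta)^2+CnN^{-c}\,\ell/\Delta\le C\varphi^{14}(\theta+N^{-c})\,\mu .$$
A cluster in Proposition 4 holds at most $C\varphi$ eigenvalues and $C\varphi^2$ pairs of levels. So bad clusters account for $o(\mu)$ eigenvalues and $o(\mu)$ points of $\Xi$, in probability. When $\mu=1$ they are absent with probability tending to one.

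Combining this with Proposition 4 and (13), we obtain a deterministic sequence $\tau_N\to0$ such that, up to the contribution of bad clusters,
$$\Xi\{h^2+4\xi t<-\tau_N\}\le\mathcal N(\epsilon_1,\epsilon_2)\le\Xi\{h^2+4\xi t\le\tau_N\}. \tag{16}$$

The surface $h^2+4\xi t=0$ has $\nu$-measure zero. In the region $h^2+4\xi t<0$, substitute $t=-x$ and $h=2u\sqrt{x\xi}$ with $|u|<1$. There
$$d\nu=2\pi^{-3/2}\sqrt{x(s_1-x)_+(s_2-x)_+}\,dx\cdot\frac{du}2\cdot\frac{\sqrt\xi\,e^{-\xi}\,d\xi}{\Gamma(3/2)}. \tag{17}$$
For $s_1=s_2=s>0$ the total mass of (17) is $\kappa s^{5/2}$.

Theorem 1(c) now follows from Lemma 5 and (16), with $r=\epsilon$ and $s_1=s_2=1$.

### 4.2 Complex eigenvalues and their Petermann factors

We prove Theorem 1(a). Take $r=N^{-3/5}$, so that $\mu=1$ and $w=N^{-4/5}$. By Lemma 5, outside an event of arbitrarily small probability the number of points of $\Xi$ is bounded, their coordinates are bounded, and $|h^2+4\xi t|$ is bounded below. We work on this event.

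The eigenvalues in the upper half-plane then correspond bijectively to the points with $h^2+4\xi t<0$. Proposition 4(iii) gives
$$\operatorname{Re}z=-rx+o(r),\qquad\operatorname{Im}z=\tfrac12\sqrt{|\mathfrak d|}+o(w)=w\sqrt{x\xi(1-u^2)}+o(w).$$

To find the spectral projection, take the circle of radius $\frac12\sqrt{|\mathfrak d|}$ about the upper root $\zeta_+$. It lies in the cluster and encloses only this eigenvalue. On it $\|f_0^{-1}\|=O(1/w)$, so (11) gives $f^{-1}=f_0^{-1}+o(1/w)$. By (10), $F_{\rm out,out}^{-1}=O(1/\ell)$, and its products with $F_{\rm out,in}$ and $F_{\rm in,out}$ are $o(1)$. Block inversion gives
$$F^{-1}=f_0^{-1}\oplus0+o(1/w).$$
By (12), $(f_0^{-1})_{21}=\sqrt r\,\bar U_{ij}/p(z)$. Integrating (8) around the circle, we find
$$\Pi=-\frac1{2\pi i}\oint(X-z)^{-1}dz=-\frac{\bar U_{ij}}{\zeta_+-\zeta_-}\,v_ju_i^\dagger+o(r^{-1/2}).$$
Since $\Pi$ has rank one, the Petermann factor is
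$$\|\Pi\|^2=\frac{|U_{ij}|^2}{|\mathfrak d|}+o(1/r)=\frac{1+o(1)}{4rx(1-u^2)} .$$
Lemma 5 and (17) complete the proof, with $\gamma=\xi$. ∎

### 4.3 The sequence of exceptional points

We prove Theorem 1(b). Keep $r=N^{-3/5}$, fix $s_0\ge1$ and take $L=30(1+2s_0)$. Let $\epsilon_1=\epsilon_2=sr$. For $s\le-1$ the factor $A$ is positive definite by (R), so the spectrum is real.

As $s$ runs through $[-1,s_0]$, all levels and clusters translate rigidly. Define $\Xi$ once, at $s=0$. Proposition 4 holds simultaneously in the parameters. Hence, with probability tending to one, (16) holds for all $s\in[-1,s_0]$ at once, with $t$ replaced by $t-s$.

The number of points of $\Xi$ is tight, and their coordinates $\xi$ are bounded below in probability. It follows that $\mathcal N(sr,sr)$ lies between the counting functions, evaluated at $s-o(1)$ and $s+o(1)$, of the numbers
$$s_*=t+\frac{h^2}{4\xi}.$$
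By Lemma 5 and (17), those numbers that lie below $s_0$ converge to a Poisson process with $\nu\{s_*\le s\}=\kappa s_+^{5/2}$. Since $s_0$ is arbitrary, the stated convergence follows.

It remains to find the Jordan block. The set $\{\epsilon:\mathcal N(\epsilon,\epsilon)\ge k\}$ is open, so it does not contain its infimum. Thus, along a sequence $\epsilon\downarrow\epsilon^{(k)}$, a non-real conjugate pair converges to a real eigenvalue $z$. Passing to a subsequence, the pair lies in one fixed pair cluster, which corresponds to a point of $\Xi$. So $z$ has algebraic multiplicity exactly two. By (11) and (12), with probability tending to one,
$$|f_{21}(z)|\ge w\big(\sqrt\xi-C\varphi^{-4}\big)>0 .$$
Hence $\dim\ker(X-z)=\dim\ker f(z)=1$. ∎

## 5 Microscopic eigenvector correlations

### 5.1 The matrix of overlaps

We prove Theorem 2. The spectrum is real with probability tending to one by Theorem 1(b), because $N^{-2/3}\ll N^{-3/5}$.

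Take $\delta=1/30$, $r=N^{-2/3+\delta}$ and $L=30$. By Lemma 1, no eigenvalue lies below $-Lr$. The sequences $N^{2/3}a_i$ and $N^{2/3}b_j$ converge to two independent reflected Airy processes [16], whose points are almost surely distinct.

Fix $m$. Outside an event of arbitrarily small probability, the lowest $m+1$ levels are $O(N^{-2/3})$ and are at least $2\eta N^{-2/3}$ apart, for some fixed $\eta>0$. Since $\ell\ll N^{-2/3}$, Proposition 4 places $z_k$ within $\ell$ of the $k$-th level for each $k\le m$. This proves the convergence of the eigenvalues.

Consider the circle of radius $\eta N^{-2/3}$ about one of these levels. On it $\mathcal G=(D-z)^{-1}=O(N^{2/3})$. Also
$$\|V\|\le Cn\varphi w=C\varphi N^{-5/6+2\delta},\qquad\|\mathcal E\|\le CN^{-1+3\delta/2}.$$
Expanding the inverse of (7), we get
$$F^{-1}=\mathcal G+\mathcal GV\mathcal G+O(\varphi^2N^{1/3+4\delta}).$$
We insert this into (8). The two errors are $O(\varphi^2N^{2/3+7\delta/2})$ and $O(N^{5/6-\delta/4})$. Up to a holomorphic term, therefore,
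$$(X-z)^{-1}=Q(B-z)^{-1}(A-z)^{-1}P+o(N^{5/6}). \tag{18}$$
Near the exceptional point, the resolvent of the product is thus approximated by the product of the resolvents.

Integrating (18) gives the spectral projections of the eigenvalues near $\alpha_i$ and near $\beta_j$. They are, respectively,
$$\sum_{j\ \rm low}\frac{\bar U_{ij}}{b_j-a_i}\,v_ju_i^\dagger+o(N^{1/6}),\qquad-\sum_{i\ \rm low}\frac{\bar U_{ij}}{b_j-a_i}\,v_ju_i^\dagger+o(N^{1/6}). \tag{19}$$
The projections and the displayed sums have rank one. So the errors have rank at most two, and they are $o(N^{1/6})$ in the Hilbert–Schmidt norm as well.

The matrices $v_ju_i^\dagger$ are orthonormal for the Hilbert–Schmidt product. Put
$$c_{ij}=\frac{N|U_{ij}|^2}{(N^{2/3}a_i-N^{2/3}b_j)^2}.$$
After division by $N^{1/3}$, the two sums in (19) have squared norms $\sum_jc_{ij}$ and $\sum_ic_{ij}$, and scalar product $-c_{ij}$. The sums belonging to two different levels of the same kind are orthogonal.

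Any finite set of the variables $N|U_{ij}|^2$ converges to independent standard exponentials, independently of the eigenvalues. It remains to control the tails of the sums. For fixed $i$ and $T\ge1$, (14) gives
$$\mathbb E\sum_{j:\ TN^{-2/3}<b_j\le E}\frac{N|U_{ij}|^2}{(N^{2/3}b_j)^2}\le CT^{-1/2}.$$
On the event $|a_i|\le TN^{-2/3}/2$, the corresponding tail of $\sum_jc_{ij}$ is at most four times the sum on the left. The same holds with the factors exchanged. Hence the diagonal sums are tight and converge jointly to the almost surely finite series $\mathcal L_{kk}$. Since $O_{kl}=\operatorname{Tr}\Pi_k\Pi_l^\dagger$, the theorem follows. ∎

### 5.2 Comparison with the planar limit

This subsection is a consistency check and is not used in the proofs. Theorem 2 asserts convergence in law, not convergence of means.

Let $\varrho$ be the density of the reflected Airy process, so that $\varrho(x)\simeq\sqrt x/\pi$ for large $x$. The limiting matrix has the two-point function
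$$\mathbb E\sum_{k\ne l}\mathcal L_{kl}\,\delta(x-x_k)\delta(y-x_l)=-\frac{2\varrho(x)\varrho(y)}{(x-y)^2}. \tag{20}$$

On the macroscopic side, inserting the quaternionic $R$-transform of [1, Section 4.3] into the general formula of [1] for the traced product of resolvents gives
$$\frac1{\mathfrak h}=\frac1{g_1g_2}-\frac{(g_1g_2+g_1+g_2-3)^2}{(1-g_1)^2(1-g_2)^2},\qquad z_m=\frac{(1+g_m)^2}{g_m(1-g_m)^2}.$$
Near the origin $g_m\simeq-1+2\sqrt{-z_m}$, and so $\mathfrak h\simeq(\sqrt{-z_1}+\sqrt{-z_2})^{-2}$. The double discontinuity across the positive axis yields the planar eigenvector correlation function
$$O_2(x,y)\simeq-\frac2{\pi^2}\frac{\sqrt{xy}}{(x-y)^2}.$$
This agrees with the large-argument form of (20), including the constant. For $x\ll y$ it decays as $y^{-3/2}$, which offers an explanation of the power law noticed in [1].

## 6 Summary

We have resolved the exceptional point of the pseudohermitian model of [1] into two scales. For two GUE factors with $\epsilon\sim N^{-2/3}$, the spectrum is real with probability tending to one, and its edge consists of two independent families of levels. To leading order, only levels from different families overlap. The completeness relation $\sum_lO_{kl}=1$ survives as the vanishing of the row sums of $\mathcal L$.

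For $\epsilon\sim N^{-3/5}$, a GUE second factor and any admissible first factor, rare resonances between the two families break the symmetry. The complex eigenvalues have imaginary parts of order $N^{-4/5}$ and Petermann factors of order $N^{3/5}$. Their limit law does not depend on the local level statistics of the first factor.

Two questions remain outside our argument. At $\epsilon\sim N^{-1/2}$ the coupling reaches the level spacing, so resonances overlap and the reduction to pairs fails. We have not determined the number of complex eigenvalues there. Also, the proofs use the Haar eigenvectors and the determinantal structure of $G_2$. We expect the exponent $3/5$ to persist for two general Wigner factors, but we have not proved this.

## Appendix A GUE correlations near the edge

We prove (14) and (15). The $b_j$ form a determinantal process [16] with kernel
$$\mathcal K(x,x')=\sqrt{N/2}\;\mathsf K(y,y'),\qquad y=\sqrt{N/2}\,(x-2),\qquad\mathsf K(y,y')=\sum_{k<N}\psi_k(y)\psi_k(y'),$$
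where the $\psi_k$ are the orthonormal Hermite functions. The first bound in (14) is Hadamard's inequality.

Write $\psi=\psi_N$. The Christoffel–Darboux formula and the differential equation for $\psi$ give
$$\mathsf K(y,y')=\frac{\psi(y)\psi'(y')-\psi'(y)\psi(y')}{2(y-y')}-\frac{\psi(y)\psi(y')}2,$$
$$2\mathsf K(y,y)=\psi'(y)^2+(2N-y^2)\psi(y)^2,\qquad\frac d{dy}\mathsf K(y,y)=-\sqrt{2N}\,\psi_N(y)\psi_{N-1}(y).$$
We use the classical bound $|\psi_k(y)|\le C(k^{1/3}+|2k+1-y^2|)^{-1/4}$, valid for all real $y$ and $k\ge1$ [17].

Since $2N-y^2=Nx(4-x)/2$, the last identity gives $|R_1'(x)|\le CN|x|^{-1/2}$ for $0<|x|\le1$. The Airy limit gives $R_1(0)=O(N^{2/3})$. Integrating, we obtain the second bound in (14).

The same derivative bound makes the functions $t\mapsto\Delta R_1(rt)$ equicontinuous on compact sets. For the GUE, (R) fails with probability $o(1/N)$. The integrals of these functions over intervals therefore converge to those of $\sqrt{t_+}/\pi$. This proves (15) for $k=1$. By Hadamard's inequality it also proves (15) whenever some $t_m$ is negative.

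Finally, let $x=rt$ and $x'=rt'$, with $(t,t')$ in a compact set of pairs of distinct positive numbers. At these points $\psi^2\le C(Nr)^{-1/2}$ and $\psi'^2\le2\mathsf K(y,y)\le C(Nr)^{1/2}$, while $|y-y'|\ge c\sqrt N\,r$. Hence $|\mathcal K(x,x')|\le C/r$, so $\Delta|\mathcal K(x,x')|\le C/n\to0$. The determinant defining $\Delta^kR_k$ thus converges to the product of the limits of its diagonal entries, which is (15). ∎
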